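# The limits of regularisation for inference on one coefficient in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a penalty, a prior or a variational family can do the work of debiasing in sparse linear regression. Call a regulariser *blind* if it is chosen without looking at the response or at the covariate of interest. No convexity, separability or symmetry is assumed. Let $s$ be the sparsity, let $\rho$ measure the correlation between that covariate and the others, and let $p\ge n^{1+\eta}$. We prove that the best rate for the coefficient, among blind penalties or priors that predict consistently, is $(1+\rho\sqrt{s\log p})/\sqrt n$. The lower bound extends to variational posteriors. At constant correlation it equals the rate for the entire vector, even where the debiased Lasso is $\sqrt n$-consistent. The result locates the correlation threshold for the Bernstein–von Mises theorem, and shows that the variational method of Castillo, L'Huillier, Ray and Travis is rate-optimal in its class. For penalties the prediction requirement is necessary: blind penalties that interpolate can reproduce any estimator. For priors, when $p$ is large enough, overfitting does not help.

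## 1 Introduction

We observe
$$Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),\tag{1}$$
where $X$ is an $n\times p$ matrix and $\beta^0$ has about $s$ non-zero entries. The target is the single coefficient $\beta_1^0$. One may think of the column $X_1$ as a treatment and of the other columns as controls.

The frequentist solution has two stages. One fits a regularised regression and then corrects it using the dependence of $X_1$ on the controls (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Belloni et al., 2014). This gives the rate $n^{-1/2}+s\log p/n$ for well-conditioned Gaussian designs (Cai and Guo, 2017). In particular, the rate is $n^{-1/2}$ when $s\log p\lesssim\sqrt n$.

A Bayesian would like the posterior to make this correction by itself. Yang (2019) showed that it can when $X_1$ is nearly orthogonal to the controls, and that the Lasso with $\beta_1$ left unpenalised is then also efficient. Castillo, L'Huillier, Ray and Travis (2024), henceforth CLRT, gave a scalable variational version. Their method, I-SVB, combines a flat prior on $\beta_1$ with a spike-and-slab prior on the other coordinates. They proved a Bernstein–von Mises (BvM) theorem, essentially under the condition
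$$s\sqrt{\log p}\ \max_{j\ge2}|\mathrm{corr}(X_1,X_j)|\to0.\tag{2}$$
They observed good numerical performance well beyond (2), and posed the theory of Bayesian methods under stronger correlation as an open problem.

We show that the obstruction behind (2) applies to regularisation in general. Allow any penalty or prior on $\mathbb R^p$. It may depend on the controls, on the sparsity and on which coordinate is the target, but not on $X_1$ or $Y$. If it predicts consistently and $p\ge n^{1+\eta}$, its worst-case error for $\beta_1^0$ is at least of order
$$\frac{1+\rho\sqrt{s\log p}}{\sqrt n},\tag{3}$$
where $\rho$ is the order of the multiple correlation between $X_1$ and the controls. I-SVB attains (3). For example, let $\rho$ be constant, $p=n^2$ and $s=n^{0.4}$. Then every such method has error at least $n^{-0.3}$, while the debiased Lasso has error $n^{-1/2}$. Even a single confounder rules out the $\sqrt n$ rate.

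Since better estimators exist, (3) cannot be proved by showing that two distributions of the data are indistinguishable. We use instead that, at a candidate value $b$ of $\beta_1$, the criterion sees $(Y,X_1)$ only through $Y-bX_1$. Confounders with weak effects on $Y$ cannot be located from this vector, even if they are evident from $X_1$. The difficulty is that the selected $b$ depends on $X_1$, and could pass information about it to the other coordinates. A convexity argument shows that it passes too little unless the method overfits. For interpolating methods it can pass everything (Theorem 5).

The failure of particular regularisers is well known. See Leeb and Pötscher (2008) for estimators with the oracle property, and Wüthrich and Zhu (2023) for omitted variable bias of Lasso-based methods. Hansen et al. (2017) point out that lowering the Lasso penalty is no remedy. Lower bounds over classes of penalties have been proved for global losses, under separability (Zhang et al., 2017) or convexity (Celentano and Montanari, 2022).

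On the Bayesian side, Hahn et al. (2018) named the effect regularisation-induced confounding. Linero (2021) traced it to prior independence between the outcome and treatment models, and computed the bias of ridge priors. Robins and Ritov (1997) proved an impossibility result for all procedures that ignore a known propensity score which is too irregular to estimate; see also Ritov et al. (2014). Here the treatment model is sparse and can be estimated. Proposed remedies use propensity-dependent priors (Ray and van der Vaart, 2020), reduced-form models (DiTraglia and Liu, 2025) or corrections of posterior draws (Chen et al., 2025). Our results show that some such use of $X_1$ is necessary, and give the exact price of doing without it.

**Organization.** Section 2 defines the methods, Section 3 states the results and Section 4 discusses their scope. The proofs are in Appendix A.

**Notation.** We write $W=X_{-1}$ for the matrix of controls, $W_j$ for its columns and $W_J$ for a submatrix of columns. For $\beta=(\beta_1,\beta_{-1})$ we put $v=W\beta_{-1}$. The support of a vector $\theta$ is $S_\theta$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $H$ is the projection onto $\mathrm{span}(X_1)$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

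## 2 Methodology

### 2.1 The design

The rows of $W$ are i.i.d. $\mathcal N_{p-1}(0,\Omega)$, where the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa\ge1$. The covariate of interest is
$$X_1=W\gamma^0+Z,\qquad Z\sim\mathcal N_n(0,I_n),$$
with $W,Z,\varepsilon$ independent. For $s\ge1$ and $\rho\in[0,1]$, both allowed to depend on $n$, let
$$\Theta=\big\{(\beta^0,\gamma^0):\ \|\beta^0\|_\infty\le1,\ |S_{\beta^0_{-1}}|\le s,\ |S_{\gamma^0}|\le s,\ \|\gamma^0\|\le\rho\big\}.$$
The multiple correlation between $X_1$ and the controls is of order $\|\gamma^0\|$. We write $P_0$ and $E_0$ for probability and expectation under $(\beta^0,\gamma^0)$. All methods may use $n,p,s,\rho$ and $\Omega$.

### 2.2 Penalties and priors

**Definition 1 (Blind penalty).** A blind penalty is a function $\mathrm{pen}:\mathbb R^p\to(-\infty,\infty]$ that may depend on $W$ and on auxiliary randomness independent of the data. Its criterion is
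$$F(\beta)=\tfrac12\|Y-X\beta\|^2+\mathrm{pen}(\beta).$$
We call $\hat\beta$ a $t$-minimiser if $F(\hat\beta)\le\inf F+t<\infty$.

**Example 1.** The Lasso, SCAD, MCP, SLOPE and best subset selection with deterministic tuning are blind, whether or not $\beta_1$ is penalised. So is least squares over any set determined by $W$.

**Definition 2 (Blind prior).** A blind prior is a $\sigma$-finite measure $\Pi$ on $\mathbb R^p$ that may depend on $W$, and whose posterior $\Pi(\cdot\mid X,Y)$ in model (1) is almost surely proper.

**Example 2.** Spike-and-slab and horseshoe priors are blind, with arbitrary hyperpriors. So is the improper prior of CLRT. A Bayesian who also models $X$, with a prior on its law that is independent of $\beta$, obtains the posterior of a blind prior.

### 2.3 Variational approximations

**Definition 3 (Blind variational posterior).** Let $\Pi$ be a blind prior. Let $\mathcal Q$ be a family of distributions with finite second moments, which may depend on $W$. A blind variational posterior $\hat Q$ minimises $\mathrm{KL}(Q\,\|\,\Pi(\cdot\mid X,Y))$ over $\mathcal Q$, the minimum being finite.

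**Example 3 (Mean field).** The blocks $\beta_1$ and $\beta_{-1}$ are independent under every $Q\in\mathcal Q$.

**Example 4 (Partial factorisation).** The prior is Lebesgue measure for $\beta_1$ times any prior $\Pi_{-1}$ for $\beta_{-1}$. The marginal $Q_{-1}$ ranges over any family, and the conditional law of $\beta_1$ is unrestricted. By the chain rule for KL, $\hat Q_{-1}$ is the variational approximation in the regression of $(I-H)Y$ on $(I-H)W$, and under $\hat Q$
$$\beta_1\mid\beta_{-1}\sim\mathcal N\Big(\frac{X_1^T(Y-W\beta_{-1})}{\|X_1\|^2},\ \frac1{\|X_1\|^2}\Big).\tag{4}$$
I-SVB is the case where $\Pi_{-1}$ is a spike-and-slab prior and $Q_{-1}=\bigotimes_j\{q_j\mathcal N(\mu_j,\tau_j^2)+(1-q_j)\delta_0\}$.

## 3 Theoretical results

### 3.1 Lower bounds

Let $m=m_n$ be a budget for the prediction error, and set
$$L=\log(p/m),\qquad r_n=\rho\sqrt{sL/n},$$
$$B_\delta=\big\{\beta:\ |\beta_1-\beta_1^0|\le\delta r_n,\ \ \|X(\beta-\beta^0)\|^2\le m\big\}.$$
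We assume
$$sL\le m,\qquad m=o(n\wedge p),\qquad \rho^2sL\to\infty.\tag{5}$$
For $p\ge n$, the second condition asks only that the prediction error per observation tend to zero. The third says that $r_n$ is larger than the parametric rate.

**Theorem 1.** *Assume (5). There is $C=C(\kappa)$ such that, for every $\delta>0$, every sequence of blind penalties and every sequence of estimators $\hat\beta$,*
$$\limsup_{n\to\infty}\ \inf_\Theta\ P_0\big(\hat\beta\in B_\delta\text{ and }\hat\beta\text{ is a }\delta^2nr_n^2\text{-minimiser}\big)\le C\delta.$$

A posterior draw is a penalised least squares estimator with a random penalty, which gives the following.

**Corollary 2.** *Assume (5). For every $\delta>0$ and every sequence of blind priors,*
$$\limsup_{n\to\infty}\ \inf_\Theta\ E_0\Pi(B_\delta\mid X,Y)\le C\delta.$$
*Suppose also that $\inf_\Theta E_0\Pi(\|X(\beta-\beta^0)\|^2\le m\mid X,Y)\to1$. Then credible intervals for $\beta_1$ of a fixed level, whose length is $o_{P_0}(r_n)$ uniformly over $\Theta$, have worst-case coverage tending to zero.*

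For variational posteriors we measure error in mean square. Let $V_\delta$ be the event
$$\int(\beta_1-\beta_1^0)^2\,d\hat Q\le\delta^2r_n^2\quad\text{and}\quad\int\|X(\beta-\beta^0)\|^2\,d\hat Q\le m.$$

**Theorem 3.** *Assume (5) and let $\hat Q$ be a blind variational posterior.*

*(i) In Examples 3 and 4, $\limsup_n\inf_\Theta P_0(V_\delta)\le C\delta$ for every $\delta>0$, with $C=C(\kappa)$.*

*(ii) If $m\le KsL$ for a constant $K$, there is $\delta=\delta(\kappa,K)>0$ such that $\limsup_n\inf_\Theta P_0(V_\delta)\le1/2$ for every variational family.*

### 3.2 A matching upper bound

**Theorem 4.** *Let $p\ge n$ and $s\log p=o(n)$. Give $\beta_1$ the flat prior, and give the other coordinates independent priors $(1-p^{-10})\delta_0+p^{-10}\mathrm{Lap}(1)$. Let $Q$ be the posterior or its I-SVB approximation, and let $\bar r_n$ denote the rate (3). The following hold uniformly over $\Theta$.*

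*(i) With high probability, $\int\|X(\beta-\beta^0)\|^2dQ\le Cs\log p$, where $C=C(\kappa)$.*

*(ii) $E_0Q(|\beta_1-\beta_1^0|>M_n\bar r_n)\to0$ for every $M_n\to\infty$. For I-SVB, also $\int(\beta_1-\beta_1^0)^2dQ=O_{P_0}(\bar r_n^2)$.*

*(iii) If $\rho^2s\log p\to0$, the marginal $Q_1$ of $\beta_1$ satisfies*
$$\Big\|Q_1-\mathcal N\Big(\beta_1^0+\frac{X_1^T\varepsilon}{\|X_1\|^2},\frac1{\|X_1\|^2}\Big)\Big\|_{TV}\xrightarrow{P_0}0.$$

Suppose $p\ge n^{1+\eta}$ for a fixed $\eta>0$. Then $L\asymp\log p$ for every budget $m$ between $s\log p$ and $n$. Together with the parametric lower bound, the results above show that (3) is the optimal rate for blind methods that predict consistently. Undersmoothing, by any amount that preserves consistency, gains at most a constant factor.

**Remark 1 (The correlation threshold).** In this class, a uniform BvM theorem is available if $\rho^2s\log p\to0$. If $\rho^2s\log p\to\infty$, even $\sqrt n$-contraction is impossible. Take $\Omega=I$. The designs in the proof have $s$ population correlations of order at most $\rho/\sqrt s$, so the left side of (2) is of order at most $\rho\sqrt{s\log p}$. Thus (2) cannot be relaxed by any diverging factor, whichever blind prior with consistent predictions is used.

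**Remark 2 (Locality).** Translating $\beta$ by a fixed $\beta^*$ preserves blindness. The lower bounds therefore also hold over small $s$-sparse perturbations of any $\beta^*$. They are not caused by shrinkage of $\beta_1$ towards zero.

### 3.3 Methods that overfit

The condition $m=o(p)$ cannot be dropped: for $p\le n/2$, least squares is $\sqrt n$-consistent and has prediction error of order $p$. The next result shows that $m=o(n)$ cannot be dropped either.

**Theorem 5.** *Let $p>n$, let $\tilde\beta_1(X,Y)$ be any estimator and let $\eta>0$. There is a blind penalty with the following property. At every point of $\Theta$, with probability at least $1-\eta$, minimisers of $F$ exist and all of them satisfy*
$$|\hat\beta_1-\tilde\beta_1|\le\eta\qquad\text{and}\qquad X\hat\beta=Y.$$

In particular, a blind penalty can reproduce the debiased Lasso with prediction error $\|\varepsilon\|^2\approx n$. The penalty is the indicator of a set of the "digital sundial" type (Falconer, 1986), and is not meant for practical use. Posteriors cannot escape in this way when $p$ is large.

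**Theorem 6.** *Let $\Omega=I$ and $\rho>0$, and fix $K>0$ and $\eta\in(0,1/2)$. Suppose that $p/n\to\infty$, $2\le s\le(p/n)^{1/2-\eta}$ and $s\log(p/n)\le n$. Define $B_\delta$ with $m=Kn$ and $r_n=\rho\sqrt{s\log(p/n)/n}$. There is $C=C(K,\eta)$ such that, for every $\delta>0$ and every sequence of blind priors,*
$$\limsup_{n\to\infty}\ \inf_\Theta\ E_0\Pi(B_\delta\mid X,Y)\le C\delta.$$

## 4 Discussion

Above the threshold $\rho^2s\log p\asymp1$, a regularised method that predicts consistently and gives uniformly valid $\sqrt n$-inference must use the data outside the likelihood. Changing the slab, the hyperprior or the shape of the penalty is not enough. Nor is enriching the variational family, as long as prediction remains rate-optimal. This is compatible with the favourable simulations of CLRT, since the least favourable nuisance coefficients lie just below the detection limit.

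Our results concern Gaussian errors of known variance and near-global optima. They do not cover tuning that uses $(X_1,Y)$, such as cross-validation. They also do not cover the proper priors of Yang and CLRT, which involve $X_1$. It would be interesting to know how much information about $X_1$ a regulariser needs.

## Appendix A: Proofs

Constants $c,C$ depend only on $\kappa$ unless stated otherwise. We use two standard facts.

First, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

Second, for $g\ge0$ and fixed $h\in\mathbb R^n$, Cauchy–Schwarz applied to the likelihood ratio gives
$$Eg(\varepsilon+h)\le e^{\|h\|^2/2}\big(Eg(\varepsilon)^2\big)^{1/2}.\tag{6}$$

### A.1 Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** Set
$$A=\sqrt{\frac{sL}{18\kappa n}},\qquad\Delta=\rho A.$$
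By (5), $A\to0$ and $\sqrt n=o(n\Delta)$. Since $\Delta\asymp r_n$, we may replace $r_n$ by $\Delta$ in the statement. We may also assume $\delta\le1/2$.

**Step 1: Coupled data sets.** Let $S$ be an independent uniform $s$-subset of $\{1,\dots,p-1\}$. Put $\xi=s^{-1/2}1_S$ and $U=W\xi$. For $x\in[0,1]$ define
$$b_x=\frac{x\Delta}{4\kappa},\qquad D_x=Z-x\rho U,\qquad Y_x=\varepsilon+AU+b_xZ.$$
Then
$$u_x:=Y_x-b_xD_x=\varepsilon+\alpha_xU,\qquad\alpha_x=A+x\rho b_x\in[A,2A].$$
Given $S$, the response $Y_x$ and the design $(D_x,W)$ follow the model with $\beta^0=(b_x,\alpha_x\xi)$ and $\gamma^0=-x\rho\xi$. This parameter lies in $\Theta$.

Use the same auxiliary randomness for all $x$, so that all the data sets share one penalty. Let $F_x$ and $\hat\beta^x$ be the criterion and the estimator for data set $x$, and let $\mathcal E_x$ be the event in the theorem. It suffices to find $C_1$ such that, for fixed $x,x'$,
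$$P(\mathcal E_x\cap\mathcal E_{x'})\to0\quad\text{whenever }x-x'\ge C_1\delta.\tag{7}$$
Indeed, a grid in $[0,1]$ with this spacing has at least $1/(C_1\delta)$ points. So (7) gives $\min_xP(\mathcal E_x)\le C_1\delta+o(1)$ over the grid, and each $P(\mathcal E_x)$ is an average of probabilities over points of $\Theta$.

Given $S$, the vectors $\varepsilon,Z,U$ are independent, and $U\sim\mathcal N_n(0,\omega I)$ with $\omega=\xi^T\Omega\xi\in[1/\kappa,\kappa]$. Their inner products are therefore within $O_P(\sqrt n)$ of their conditional means. With high probability,
$$\|D_x\|^2\vee\|U\|^2\le3\kappa n,\qquad|\langle D_x,u_x\rangle|\le3\kappa n\Delta.\tag{8}$$
Moreover,
$$T_x:=\langle D_x,Y_x\rangle=-x\Big(\omega-\frac1{4\kappa}\Big)n\Delta+o_P(n\Delta).\tag{9}$$
Thus the marginal association decreases in $x$, while the true coefficient increases.

**Step 2: The fitted controls do not adjust for the confounding.** Define
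$$\Gamma(v)=|\langle v,Z\rangle|+\rho|\langle v,U\rangle|.$$
We claim that, with high probability, $\mathcal E_x$ implies
$$\Gamma(W\hat\beta^x_{-1})\le C\delta n\Delta.\tag{10}$$

On $\mathcal E_x$ and (8),
$$\|W\hat\beta^x_{-1}\|\le\sqrt m+\delta\Delta\|D_x\|+2A\|U\|\le3\sqrt m.\tag{11}$$
So $\hat\beta^x$ belongs to
$$\mathcal A=\{\beta:\ |\beta_1-b_x|\le\delta\Delta,\ \|v\|\le3\sqrt m,\ \mathrm{pen}(\beta)<\infty\}.$$
For the rest of this step, fix the auxiliary randomness and a matrix $W$ in the event of Lemma 1 (Section A.6). Put
$$g(\beta,u)=\langle v,u\rangle-\tfrac12\|v\|^2-\mathrm{pen}(\beta),\qquad G(u)=\sup_{\beta\in\mathcal A}g(\beta,u).$$
The function $G$ does not depend on $(S,Z,\varepsilon)$. With $a=\beta_1-b_x$, expanding the square gives
$$\tfrac12\|u_x\|^2-F_x(\beta)=g(\beta,u_x)-a\langle v,D_x\rangle+a\langle D_x,u_x\rangle-\tfrac12a^2\|D_x\|^2.$$
Hence, on (8) and for all $\beta\in\mathcal A$,
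$$\big|\tfrac12\|u_x\|^2-F_x(\beta)-g(\beta,u_x)\big|\le\delta\Delta\,\Gamma(v)+C\delta n\Delta^2.\tag{12}$$

If $\mathcal A$ is empty or $G\equiv+\infty$, then $\mathcal E_x$ and (8) cannot both hold. Otherwise $G$ is finite, convex and $3\sqrt m$-Lipschitz. Let
$$R=\max_{\pm,\pm}G(u_x\pm\Delta Z\pm\Delta\rho U)-G(u_x),$$
which is non-negative by convexity. Each of the four points $u'$ in the maximum has the form $\varepsilon+\alpha U+\zeta Z$, with $|\alpha|\le3A$ and $|\zeta|=\Delta$. The function $G$ is almost surely differentiable at $u'$, and
$$G(u')-G(u_x)\le\langle\nabla G(u'),u'-u_x\rangle\le\Delta\,\Gamma(\nabla G(u')).$$
Lemma 1 with $f=\nabla G$ gives $ER=o(n\Delta^2)$, uniformly in the quantities we have fixed.

By the definitions of $G$ and $R$,
$$g(\beta,u_x)+\Delta\,\Gamma(v)\le G(u_x)+R\qquad\text{for all }\beta\in\mathcal A.\tag{13}$$
Along a sequence in $\mathcal A$ with $g(\beta,u_x)\to G(u_x)$, (13) gives $\limsup\Delta\Gamma(v)\le R$. So by (12),
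$$\tfrac12\|u_x\|^2-\inf F_x\ge G(u_x)-\delta R-C\delta n\Delta^2.$$
At $\hat\beta^x$, (12) and (13) give
$$\tfrac12\|u_x\|^2-F_x(\hat\beta^x)\le G(u_x)+R-(1-\delta)\Delta\,\Gamma(W\hat\beta^x_{-1})+C\delta n\Delta^2.$$
On $\mathcal E_x$ the two left sides differ by at most $\delta^2n\Delta^2$. Since $R=o_P(n\Delta^2)$, this proves (10).

**Step 3: Exchanging two solutions.** Let $h=x-x'\ge16\kappa\delta$. Adding the two optimality inequalities cancels the penalty, as in the usual proof that proximal maps are monotone. On $\mathcal E_x\cap\mathcal E_{x'}$ we obtain
$$\Psi(\hat\beta^x)-\Psi(\hat\beta^{x'})\le2\delta^2n\Delta^2.\tag{14}$$
Here $\Psi$ is the difference of the two squared losses, up to a term free of $\beta$:
$$\Psi(\beta)=\beta_1(T_{x'}-T_x)+\tfrac12\beta_1^2\big(\|D_x\|^2-\|D_{x'}\|^2\big)-\big\langle v,\ (b_x-b_{x'})Z+\beta_1h\rho U\big\rangle.$$
On the same event, both first coordinates are at most $\Delta$ in absolute value, and
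$$\hat\beta_1^x-|\hat\beta_1^{x'}|\ge b_x-b_{x'}-2\delta\Delta\ge\frac{h\Delta}{8\kappa}.$$

Consider the contributions of the three terms of $\Psi$ to the left side of (14).

- By (9), the first contributes at least $3h^2n\Delta^2/(32\kappa^2)-o_P(n\Delta^2)$.
- We have $\|D_x\|^2-\|D_{x'}\|^2\ge-2|\langle Z,U\rangle|$ and $(\hat\beta_1^x)^2\ge(\hat\beta_1^{x'})^2$. So the second contributes at least $-o_P(n\Delta^2)$.
- By (10), the third contributes at least $-Ch\delta n\Delta^2$ with high probability.

Thus (14) forces
$$\frac{3h^2}{32\kappa^2}\le Ch\delta+2\delta^2+o_P(1).$$
This fails with high probability if $h\ge C_1\delta$ and $C_1$ is large, which proves (7). ∎

The penalty entered the probability bounds only conditionally on $W$. The proof therefore applies to any measurable event on which the two stated properties hold, without joint measurability of the penalty.

**Proof of Corollary 2.** We use the Gumbel process representation of sampling (Maddison et al., 2014). Given $W$, let $\{(\beta^{(i)},t_i)\}$ be a Poisson process on $\mathbb R^p\times(0,\infty)$ with intensity $\Pi\otimes dt$. Set
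$$\mathrm{pen}(\beta)=\log\min\{t_i:\beta^{(i)}=\beta\},\qquad\min\emptyset=\infty.$$
This is a blind penalty.

Let $\mathcal L(\beta)=e^{-\|Y-X\beta\|^2/2}$. Minimising $F$ amounts to minimising $t_i/\mathcal L(\beta^{(i)})$. The points $(\beta^{(i)},t_i/\mathcal L(\beta^{(i)}))$ form a Poisson process with intensity $\mathcal L\,d\Pi\otimes dt$, and $\mathcal L\,d\Pi$ is finite. So the minimiser exists and has law $\Pi(\cdot\mid X,Y)$ given the data. Theorem 1 gives the first assertion.

If a $(1-\alpha)$-credible interval contains $\beta_1^0$ and has length at most $\delta r_n$, then $\Pi(|\beta_1-\beta_1^0|\le\delta r_n\mid X,Y)\ge1-\alpha$. By Markov's inequality, the worst-case coverage is at most $C\delta/(1-\alpha)+o(1)$. Let $\delta\downarrow0$. ∎

### A.2 Proof of Theorem 3

Write $\mathcal K(Q)=\int\log(dQ/d\Pi)\,dQ$, and let bars denote means under $Q$. The variational posterior minimises
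$$J(Q)=\tfrac12\int\|Y-X\beta\|^2dQ+\mathcal K(Q).$$

**Part (i).** On $V_\delta$, the mean $\hat\beta$ of $\hat Q$ lies in $B_\delta$ by Jensen's inequality. We show that it is a $\frac12\|X_1\|^2\delta^2r_n^2$-minimiser for a blind penalty. Since $\|X_1\|^2\le4\kappa n$ with high probability, Theorem 1 then applies with $\sqrt{2\kappa}\,\delta$ in place of $\delta$.

In Example 3,
$$J(Q)=\tfrac12\|Y-X\bar\beta\|^2+\Big\{\mathcal K(Q)+\tfrac12\int\|v-\bar v\|^2dQ\Big\}+\tfrac12\|X_1\|^2\mathrm{Var}_Q(\beta_1).$$
Let $\mathrm{pen}(\beta)$ be the infimum of the term in braces over those $Q\in\mathcal Q$ with mean $\beta$ and $\mathrm{Var}_Q(\beta_1)\le\delta^2r_n^2$. On $V_\delta$,
$$F(\hat\beta)\le J(\hat Q)\le\inf F+\tfrac12\|X_1\|^2\delta^2r_n^2.$$

In Example 4, $\hat Q_{-1}$ minimises
$$\min_b\tfrac12\|Y-bX_1-\bar v\|^2+\Big\{\mathcal K(Q_{-1})+\tfrac12\int\|v-\bar v\|^2dQ_{-1}\Big\}-\tfrac12\int\|H(v-\bar v)\|^2dQ_{-1},$$
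where $\mathcal K$ is now taken relative to $\Pi_{-1}$. Let $\mathrm{pen}(\beta)$ be the infimum of the term in braces over members of the family with mean $\beta_{-1}$. The minimum of the display is at most $\inf F$. By (4), at $\hat Q_{-1}$ the minimum over $b$ is attained at $\hat\beta_1$, and the last integral is at most $\|X_1\|^2\mathrm{Var}_{\hat Q}(\beta_1)$. This gives the same bound on $F(\hat\beta)$.

**Part (ii).** Keep $A,\Delta,U,\omega$ from Section A.1, and again replace $r_n$ by $\Delta$. Let $b=\Delta/(4\kappa)$ and $\sigma=\sqrt{1+b^2}$. Consider the two data sets
$$(D,Y)=(Z+\rho U,\ \varepsilon+AU),\qquad(D',Y')=\big((Z+b\varepsilon)/\sigma,\ \sigma\varepsilon+AU\big).$$
The first has $\beta^0=(0,A\xi)$ and $\gamma^0=\rho\xi$. The second has $\beta^0=(b,A\xi)$ and $\gamma^0=0$. Indeed, $Y'=bD'+AU+\varepsilon'$, where $\varepsilon'=(\varepsilon-bZ)/\sigma$ is standard Gaussian and independent of $D'$.

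Let $\hat Q$ and $\hat Q'$ be the two variational posteriors. Adding the optimality inequalities gives $\int\Psi\,d\hat Q\le\int\Psi\,d\hat Q'$, where
$$\Psi(\beta)=-\beta_1\big(\langle D,Y\rangle-\langle D',Y'\rangle\big)+\tfrac12\beta_1^2\big(\|D\|^2-\|D'\|^2\big)-\langle v,Y-Y'\rangle+\beta_1\langle v,D-D'\rangle.$$
The two differences in parentheses equal $n(\omega\Delta-b)+o_P(n\Delta)$ and $n\rho^2\omega+o_P(n)$. Also,
$$\|Y-Y'\|=O_P(\Delta^2\sqrt n),\qquad\|D-D'-\rho U\|=O_P(\Delta\sqrt n).$$

Suppose $V_\delta$ holds for both data sets. As in (11), with high probability $\int\|v\|^2\le9m$ under both measures. The two remainders in the last display therefore contribute $O_P(\Delta^2\sqrt{mn})=o_P(n\Delta^2)$. Since $m\le KsL$, we have $\rho\sqrt m\|U\|\le C\sqrt K\,n\Delta$. By Cauchy–Schwarz, replacing $\beta_1$ by its true value then changes each integral by at most $C\sqrt K\delta n\Delta^2$. Hence
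$$0\le-nb(\omega\Delta-b)+\tfrac12nb^2\rho^2\omega+b\rho\langle\bar v',U\rangle+\big(C\sqrt K\delta+o_P(1)\big)n\Delta^2,$$
where $\bar v'$ is the mean of $v$ under $\hat Q'$.

The first two terms sum to at most $-5n\Delta^2/(32\kappa^2)$. Given $(W,D')$, the vector $\bar v'1\{\|\bar v'\|\le3\sqrt m\}$ is a function of $\varepsilon'+AU$. By Lemma 1, the third term is therefore $o_P(n\Delta^2)$. For small $\delta$ the inequality fails with high probability. So the probabilities of the two events $V_\delta$ sum to at most $1+o(1)$. ∎

### A.3 Proof of Theorem 4

We use the decomposition of Yang and CLRT. Let the columns of $P$ be an orthonormal basis of $X_1^\perp$. Put $\check W=P^TW$, $\check\varepsilon=P^T\varepsilon$ and $\theta=\beta_{-1}$. Gaussian conditioning gives $W=X_1a^T+\Xi$, where
$$a=\frac{\Omega\gamma^0}{1+\gamma^{0T}\Omega\gamma^0},\qquad\|a\|\le\kappa\rho.$$
The matrix $\Xi$ is independent of $X_1$. Its rows are i.i.d. $\mathcal N(0,\Omega')$, where $\Omega'=(\Omega^{-1}+\gamma^0\gamma^{0T})^{-1}$ has eigenvalues in $[1/(\kappa+1),\kappa]$. Given $X_1$, the matrix $\check W=P^T\Xi$ has i.i.d. $\mathcal N(0,\Omega')$ rows, and $(\check W,\check\varepsilon)$ is independent of $\Xi^TX_1$.

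**Step 1: The nuisance parameter.** Contraction of this kind is known (Ray and Szabó, 2022). We include a short proof because we need moment bounds. Union bounds show that the following hold with high probability.

- $\max_j\|\check W_j\|^2\le2\kappa n$.
- $\|\check W\theta\|^2\ge cn\|\theta\|^2$ whenever $|S_\theta|\le2cn/\log p$.
- For every $J$, the projection of $\check\varepsilon$ on the span of $\check W_J$ has squared norm at most $8|J|\log p$.

The last uses $P(\chi_d^2>t)\le2^{d/2}e^{-t/4}$.

The marginal $Q_{-1}$ minimises
$$J(Q')=\int\Big(\tfrac12\|\check W(\theta-\theta^0)\|^2-\langle\check\varepsilon,\check W(\theta-\theta^0)\rangle\Big)dQ'+\mathrm{KL}(Q'\|\Pi_{-1}),$$
either over all distributions or over the mean-field family. Take the product of $\mathcal N(\theta_j^0,1/n)$ on $S_{\theta^0}$ and $\delta_0$ elsewhere. It belongs to both classes and has $J\le Cs\log p$.

In the other direction, the inner product is at most $\frac14\|\check W(\theta-\theta^0)\|^2+8(|S_\theta|+s)\log p$. Since $\int p^{9|S_\theta|}d\Pi_{-1}\le e$, the variational formula for KL gives
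$$\mathrm{KL}(Q'\|\Pi_{-1})\ge9\log p\int|S_\theta|\,dQ'-1.$$
Therefore
$$\int\big(\|\check W(\theta-\theta^0)\|^2+|S_\theta|\log p\big)\,dQ\le Cs\log p.\tag{15}$$
For $\mathcal S=\{|S_\theta|\le cn/\log p\}$ it follows that
$$Q(\mathcal S)=1-o(1),\qquad\int_{\mathcal S}\|\theta-\theta^0\|^2dQ\le Cs\log p/n.\tag{16}$$

For I-SVB the coordinates of $\theta$ are independent, so (15) bounds $\sum_j\|\check W_j\|^2\mathrm{Var}_Q(\theta_j)$. Thus $\int\|\theta-\bar\theta\|^2dQ\le Cs\log p/n$. Together with (16), this gives the same bound for $\|\bar\theta-\theta^0\|^2$. So for I-SVB, (16) holds with $\mathcal S$ replaced by the whole space.

**Step 2: The target.** Formula (4) holds for both choices of $Q$. Hence, under $Q$,
$$\beta_1=\beta_1^0+\frac{X_1^T\varepsilon}{\|X_1\|^2}+\frac N{\|X_1\|}-T,\qquad T=\Big(a+\frac{\Xi^TX_1}{\|X_1\|^2}\Big)^T(\theta-\theta^0),$$
where $N$ is standard normal and independent of $\theta$. Part (i) follows from (15) and the identity
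$$\|X(\beta-\beta^0)\|^2=\|\check W(\theta-\theta^0)\|^2+\big(N+X_1^T\varepsilon/\|X_1\|\big)^2.$$

The measure $Q_{-1}$ is a function of $(\check W,\check\varepsilon)$. By the independence noted above and (16), with high probability
$$E_0\Big[\int_{\mathcal S}T^2dQ\ \Big|\ X_1,\check W,\check\varepsilon\Big]\le C\big(\rho^2+\|X_1\|^{-2}\big)\frac{s\log p}n.$$
Since $\|X_1\|^2\asymp n$ and $s\log p=o(n)$, this proves (ii). By convexity, the distance in (iii) is at most $Q(\mathcal S^c)+\|X_1\|\int_{\mathcal S}|T|\,dQ$. This is $o_{P_0}(1)$ when $\rho^2s\log p\to0$. ∎

### A.4 Proof of Theorem 5

Fix $W$, which almost surely has rank $n$. To $(y,d)\in\mathbb R^{2n}$ associate the line
$$\Lambda(y,d)=\{(b,y-bd):b\in\mathbb R\}\subset\mathbb R^{1+n}.$$
Then $X\beta=Y$ if and only if $(\beta_1,W\beta_{-1})\in\Lambda(Y,X_1)$.

As the parameter ranges over $\Theta$, the conditional densities of $(Y,X_1)$ are bounded by one integrable function. Let $\mu$ be the finite measure with that density. Choose numbers $b_1,\dots,b_k$ and disjoint measurable sets $\mathcal D_1,\dots,\mathcal D_k$ such that $|\tilde\beta_1-b_i|\le\eta/2$ on $\mathcal D_i$, and such that their union omits $\mu$-measure at most $\eta/3$.

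Call $\{(y,d):y-bd\in C_1,\ d\in C_2\}$ a *$b$-box* if $C_1$ and $C_2$ are closed cubes parallel to the axes. Approximate each $\mathcal D_i$ by a finite union of $b_i$-boxes, with symmetric differences of total measure at most $\eta/3$. Apply Lemma 2 (Section A.6) to each box, with tolerances summing to at most $\eta/3$. Let $\mathcal T$ be the union of the resulting compact sets.

Outside a set of $\mu$-measure $\eta$, the line $\Lambda(Y,X_1)$ meets $\mathcal T$, and it does so only at points with $|b-\tilde\beta_1|\le\eta$. Set $\mathrm{pen}(\beta)=0$ if $(\beta_1,W\beta_{-1})\in\mathcal T$, and $\mathrm{pen}(\beta)=\infty$ otherwise. Since $W$ is onto, $\min F=0$ outside the exceptional set. The minimisers correspond exactly to these intersection points.

All the choices can be made with rational parameters, so $\mathcal T$ ranges over a countable family. Taking the first member that works makes the penalty measurable in $W$. ∎

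### A.5 Proof of Theorem 6

Here $L=\log(p/n)$, and constants may depend on $K$ and $\eta$. We replace the confounders one at a time by unobserved Gaussian vectors, following Lindeberg's method (see Chatterjee, 2006).

**Step 1: Reduction to one replacement.** Let $s'=\lfloor s/2\rfloor$, $t=c_0\sqrt L$ and $A=\frac t2\sqrt{s'/n}$, with $c_0\in(0,1)$ chosen below. Given $w_1,\dots,w_{2s'}\in\mathbb R^n$, let $U_1$ and $U_2$ be the sums of the first and last $s'$ of them, divided by $\sqrt{s'}$. For $x\in[0,1/2]$ put
$$b_x=-x\rho A,\qquad D=Z+\rho U_1,\qquad Y_x=\varepsilon+b_xZ+A\Big(xU_1+\sqrt{1-x^2-\rho^2x^2}\,U_2\Big).$$

Suppose first that the $w_i$ are columns of $W$ sampled without replacement. Given their indices, these data follow the model at a point of $\Theta$ with $\beta_1^0=b_x$.

Suppose instead that the $w_i$ are new standard Gaussian vectors. Then $W$, $D\sim\mathcal N(0,(1+\rho^2)I)$ and $Y_x\sim\mathcal N(0,(1+A^2)I)$ are independent, so their joint law does not depend on $x$.

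Let $I_x=[b_x-\delta r_n,b_x+\delta r_n]$ and $\mathcal R=\{|\beta_1|\le A,\ \|v\|\le K'\sqrt n\}$. We may take $\delta$ small. For $K'=K'(K)$ large, $B_\delta\subset\mathcal R$ with high probability. On that event,
$$\Pi(B_\delta\mid X,Y)\le\Phi:=\Pi(\beta_1\in I_x\mid\beta\in\mathcal R,X,Y),$$
where $\Phi=0$ if $\Pi(\mathcal R)=0$. There are at least $c/\delta$ disjoint intervals $I_x$. In the Gaussian case, the corresponding values of $E\Phi$ sum to at most one. It is therefore enough to show that each replacement changes $E\Phi$ by $o(1/s)$.

Consider one replacement, and let $(y,d)$ be the data with the vector $w$ in question set to zero. Write $[\,\cdot\,]_y$ for expectation under the posterior at $(y,d)$ restricted to $\mathcal R$, and put $r=y-\beta_1d-v$. Restoring $w$ adds $\tau w/\sqrt n$ to $r$, where $\tau=\tau(\beta_1)$ satisfies $|\tau|\le t$. Thus
$$\Phi(w)=\frac{[1_{I_x}e^\ell]_y}{[e^\ell]_y},\qquad\ell=-\frac{\tau\langle w,r\rangle}{\sqrt n}-\frac{\tau^2\|w\|^2}{2n}.$$
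Except with probability $Ce^{-cn}$, we have $\|y\|\vee\|d\|\le4\sqrt n$ and $\|w\|\le2\sqrt n$. The first bound gives $\|r\|\le C\sqrt n$ on $\mathcal R$. Define $\bar\Phi$ by replacing $\ell$ with its truncation $\bar\ell$ to $[-\eta L/4,\eta L/4]$.

**Step 2: A uniform comparison for $\bar\Phi$.** We use standard properties of Rademacher complexity (Ledoux and Talagrand, 1991). It is subadditive and is unchanged by taking convex hulls. Composition with a $\lambda$-Lipschitz map multiplies it by at most $\lambda$. Up to a constant, it bounds the expected uniform deviation of an empirical mean.

The function $\ell$ is linear in $(w,\|w\|^2/n)$, with a coefficient vector of norm at most $CL$. On the $p-1$ columns of $W$, the class of all such functions has complexity at most $CL\sqrt{n/p}$. Now
$$1+\bar\Phi=\exp\Big(\log\big[e^{\bar\ell+\log(1+1_{I_x})}\big]_y-\log\big[e^{\bar\ell}\big]_y\Big).$$
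The additive term, which is $0$ or $\log2$, contributes complexity $O(p^{-1/2})$. On their ranges, the inner exponentials and the logarithms are $2e^{\eta L/4}$-Lipschitz, and the outer exponential is $2$-Lipschitz. Consequently
$$E\sup\Big|\frac1{p-1}\sum_j\bar\Phi(W_j)-E_{w\sim\mathcal N(0,I)}\bar\Phi(w)\Big|\le CLe^{-(1-\eta)L/2}.\tag{17}$$
The supremum is over all distributions of $(1_{I_x},\tau,r)$ satisfying the bounds above. So (17) applies although $[\,\cdot\,]_y$ depends on $W$. Sampling without replacement adds an error $O(s/p)$.

**Step 3: Removing the truncation.** Let $k=\lceil4/\eta\rceil$ and $N=[e^{(k+1)|\ell|}]_y$. We have $|e^\ell-e^{\bar\ell}|\le e^{-L}e^{(k+1)|\ell|}$ and $1/[e^\ell]_y\le N$. Hence
$$|\Phi-\bar\Phi|\le\frac{[\,|e^\ell-e^{\bar\ell}|\,]_y}{[e^\ell]_y}\le e^{-L}N^2.$$
Put $u=(k+1)t$ and $h_\pm=\pm uw/\sqrt n$. Take $c_0\le1/(k+1)$, so that $u\le\sqrt n$. On $\|w\|\le2\sqrt n$,
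$$N\le e^{2u^2}\sum_\pm\big[e^{-\langle h_\pm,r\rangle}\big]_y.$$

Let $\nu(y')=[y'-\beta_1d-v]_{y'}$ be the mean residual at response $y'$. The restricted posterior at $y+h$ is the one at $y$ tilted by $e^{-\langle h,r\rangle}$. Jensen's inequality gives
$$\log\big[e^{-\langle h,r\rangle}\big]_y=-\log\big[e^{\langle h,r\rangle}\big]_{y+h}\le\|h\|^2-\langle h,\nu(y+h)\rangle.\tag{18}$$

Define $\mathcal A_w=\{y':|\langle w,\nu(y')\rangle|>3\sqrt L\,\|\nu(y')\|\}$. We claim that $P(y\in\mathcal A_w)\le Ce^{-L}$ for both choices of $w$. For a new Gaussian vector this is a normal tail bound. For a column, suppose that $y\in\mathcal A_{W_j}$ for $n$ indices $j$. Then an $n\times n$ submatrix of $W$ has norm above $3\sqrt{nL}$. This has probability at most
$$2(ep/n)^ne^{-n(3\sqrt L-2)^2/2}\le e^{-L}.$$
Otherwise the sampled column is one of fewer than $n$ such indices with probability $O(n/p)$. This proves the claim.

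Apply (6) conditionally on everything except $\varepsilon$, which enters $y$ additively and does not enter $d$. We get
$$P\big(y+h_\pm\in\mathcal A_w,\ \|w\|\le2\sqrt n\big)\le Ce^{2u^2-L/2}.$$
Outside the exceptional events, $\|\nu(y+h_\pm)\|\le C\sqrt n$, and (18) gives $N\le2\exp(6u^2+Cu\sqrt L)$ with $C$ independent of $c_0$. Choose $c_0$ so small that this is at most $2e^{L/4}$ and $2u^2\le\eta L/2$. Then
$$E|\Phi-\bar\Phi|\le Ce^{-(1-\eta)L/2}+Ce^{-cn}.$$

Since $s\le e^{(1/2-\eta)L}$ and $s\le n$, the total error over all replacements is at most $C(Le^{-\eta L/2}+ne^{-cn}+s^2/p)\to0$. ∎

### A.6 Technical lemmas

The first lemma uses the notation of Section A.1.

**Lemma 1.** *Assume (5). There are a deterministic sequence $\eta_n\to0$ and a high-probability event for $W$ on which the following holds. For every measurable $f:\mathbb R^n\to\mathbb R^n$ with $\|f\|\le3\sqrt m$, and all $|\alpha|\le3A$ and $|\zeta|\le\Delta$,*
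$$E\big[\Gamma\big(f(\varepsilon+\alpha U+\zeta Z)\big)\ \big|\ W\big]\le\eta_nn\Delta.$$

**Proof.** By (5), $L\to\infty$ and $\log p=L+\log m=o(n)$. Let $l=\lceil m\rceil$. Apply the singular value bound to each column, and to each of the at most $(ep/l)^l$ sets of $l$ columns. With high probability,
$$\max_j\|W_j\|^2\le2\kappa n,\qquad M^2:=\max_{|J|\le l}\|W_J\|^2\le C(n+mL).$$
Fix such a $W$ and write $\hat v=f(\varepsilon+\alpha U+\zeta Z)$.

Given $S$ and $\varepsilon+\zeta Z$, the vector $\hat v$ is fixed. Under this conditioning, $Z$ is Gaussian with mean $\zeta(\varepsilon+\zeta Z)/(1+\zeta^2)$ and covariance at most $I$. Hence
$$E|\langle\hat v,Z\rangle|\le3\sqrt m\,(\Delta\sqrt n+1)=o(n\Delta).$$

For the other term, write $S=S'\cup\{j\}$, where $S'$ is a uniform $(s-1)$-subset and $j$ is uniform on the remaining $p-s$ indices. By exchangeability,
$$E|\langle\hat v,U\rangle|\le\sqrt s\,E|\langle\hat v,W_j\rangle|.$$
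Put $g_i(y)=(|\langle f(y),W_i\rangle|-3M)_+$. For $|J|\le l$ we have $\|W_J^Tf(y)\|^2\le9mM^2$. So fewer than $l$ of the $g_i(y)$ are positive, and
$$\sum_ig_i(y)^2\le9mM^2\qquad\text{for every }y.$$

The argument of $f$ is $y+h_j$, where
$$y=\varepsilon+\alpha s^{-1/2}W1_{S'}+\zeta Z,\qquad h_j=\alpha s^{-1/2}W_j.$$
By the choice of $A$, $\|h_j\|^2\le L$. Given $S'$, the vector $y$ is independent of $j$. Using (6), Jensen's inequality and $e^L=p/m$,
$$Eg_j(y+h_j)\le e^{L/2}\Big(\frac{9mM^2}{p-s}\Big)^{1/2}\le6M.$$
Therefore
$$\rho\,E|\langle\hat v,U\rangle|\le9\rho\sqrt s\,M\le Cn\Delta\sqrt{1/L+m/n}=o(n\Delta).\qquad∎$$

The second lemma uses the notation of Section A.4. It is a form of the Venetian blind construction behind Falconer's theorem.

**Lemma 2.** *Let $\mu$ be a finite absolutely continuous measure on $\mathbb R^{2n}$, let $\mathcal C$ be a $b_0$-box and let $\eta>0$. There is a compact $\mathcal T\subset[b_0-\eta,b_0+\eta]\times\mathbb R^n$ that meets $\Lambda(y,d)$ for every $(y,d)\in\mathcal C$, and satisfies*
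$$\mu\{(y,d)\notin\mathcal C:\ \Lambda(y,d)\cap\mathcal T\ne\emptyset\}\le\eta.$$

**Proof.** After a translation and a shear we may assume that $b_0=0$ and $\mathcal C=\{\|y\|_\infty\le r_0,\ \|d\|_\infty\le h\}$. Choose $h<h_1<h_2$ such that
$$\mu\{h<\|d\|_\infty<h_1\text{ or }\|d\|_\infty>h_2\}\le\eta/3.$$

A *tile* with slope $\lambda\in\mathbb R^n$ and radius $r$ is a translate of $\{(-\lambda^Tu,u):\|u\|_\infty\le r\}$. Its *size* is $(2r)^n$. For fixed $d$, the set of $y$ for which $\Lambda(y,d)$ meets the tile is the image of a cube under $I-d\lambda^T$, up to translation. Its volume is
$$(2r)^n|1-\lambda^Td|.\tag{19}$$

Let $\|\lambda'\|_1\le1/h_1$ and $a=h/(1-h/h_1)$. Suppose a line with $\|d\|_\infty\le h$ passes through $(-\lambda^Tu,u)$. It meets the hyperplane of slope $\lambda'$ through the origin at
$$(-\lambda^Tu+t,\ u-td),\qquad t=\frac{(\lambda-\lambda')^Tu}{1-\lambda'^Td}.$$
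So if such a line meets a tile of slope $\lambda$ and radius $r$, it also meets the concentric tile of slope $\lambda'$ and radius $r(1+a\|\lambda-\lambda'\|_1)$. By first cutting the old tile into small ones, we can keep the new tiles inside any given neighbourhood of it.

Let $0=\lambda_0,\lambda_1,\dots,\lambda_N$ travel along each coordinate axis in turn, from $0$ to $1/h_1$, then to $-1/h_1$ and back to $0$, in steps of length at most $\epsilon$. The total length is $4n/h_1$. Start from $\mathcal T_0=\{0\}\times[-r_0,r_0]^n$ and apply the replacement above repeatedly. This gives finite unions $\mathcal T_k$ of tiles of slope $\lambda_k$. Each meets every line of $\mathcal C$, and has total size at most $V=(2r_0)^ne^{4n^2a/h_1}$. This bound does not depend on $\epsilon$.

At stage $k$, choose an open $O_k\supset\mathcal T_k$ such that the lines meeting $O_k$ but not $\mathcal T_k$ have measure at most $\eta/(3N+3)$. This is possible because $\mathcal T_k$ is compact. Take $O_0\subset\{|b|<\eta\}$ and $O_k\subset O_{k-1}$, and construct $\mathcal T_{k+1}$ inside $O_k$. Put $\mathcal T=\mathcal T_N$. Outside a set of measure $\eta/3$, a line that meets $\mathcal T$ meets every $\mathcal T_k$. In particular it has $\|y\|_\infty\le r_0$.

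It remains to treat directions with $h_1\le\|d\|_\infty\le h_2$. For such $d$, the path passes through $e_i/d_i$ for some $i$. So $|1-\lambda_k^Td|\le h_2\epsilon$ for some $k$. By (19), the lines with these directions that meet every $\mathcal T_k$ have Lebesgue measure at most $(2h_2)^nVh_2\epsilon$. For $\epsilon$ small enough, their $\mu$-measure is at most $\eta/3$. ∎

## References

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Castillo, I., L'Huillier, A., Ray, K. and Travis, L. (2024). A variational Bayes approach to inference for low-dimensional parameters in high-dimensional linear regression. arXiv:2406.12659.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.

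Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.

Chen, Q., Fang, Z. and Liu, R. (2025). Debiased inference via posterior corrections for high-dimensional regression. arXiv:2512.09257.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

DiTraglia, F. J. and Liu, L. (2025). Bayesian double machine learning for causal inference. arXiv:2508.12688.

Falconer, K. J. (1986). Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* 53.

Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Anal.* 13.

Hansen, C., Kozbur, D. and Misra, S. (2017). Targeted undersmoothing. arXiv:1706.07328.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

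Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Linero, A. R. (2021). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137.

Maddison, C. J., Tarlow, D. and Minka, T. (2014). A* sampling. *Adv. Neural Inf. Process. Syst.* 27.

Ray, K. and Szabó, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *J. Amer. Statist. Assoc.* 117.

Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* 48.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

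van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Wüthrich, K. and Zhu, Y. (2023). Omitted variable bias of Lasso-based inference methods: a finite sample analysis. *Rev. Econ. Stat.* 105.

Yang, D. (2019). Posterior asymptotic normality for an individual coordinate in high-dimensional linear regression. *Electron. J. Stat.* 13.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11.
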